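\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
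\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Minimax Network Estimation for Stationary Time Series\\ in the Wavelet Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse wavelet spectrum of a $P$-dimensional stationary time series defines a network at
each scale. Existing guarantees for estimating it from $T$ observations require $P=o(T^{1/4})$
in Frobenius norm, and $P=o(T^{1/2})$ together with an incoherence condition for edge recovery.
We give polynomial-time estimators that allow $P$ to grow exponentially and need no incoherence,
and we prove matching lower bounds. At scale $j$, with $E$ non-zero off-diagonal entries, the
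minimax squared Frobenius risk for the normalised precision matrix has order
$2^j\{P+E\log(eP^2/(P+E))\}/T$, capped at $P$. Edge recovery is affected by dependence at the
other scales. Suppose that only their marginal variances are bounded, the degree is at most
$d\le P^{1-\eta}$, and the edges have strength at least $\rho\le c/\sqrt d$. The necessary and
sufficient series length then has order $2^jd^2\rho^{-2}\log P$ at every scale $j\ge2$. At the
finest scale it has order $d^{1/(2N)}\rho^{-2}\log P$, where $N$ is the number of vanishing
moments of the wavelet. The upper bounds rest on an exactly unbiased, finite-lag estimator of the
wavelet spectrum.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian graphical model records conditional independence through the zeros of a precision
matrix. For independent observations its estimation is well understood. Frobenius rates were
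obtained by \citet{rothman} and \citet{clz}, and element-wise rates by \citet{ravikumar} and
\citet{ren}. When the eigenvalues are bounded, recovering edges of strength $\rho$ among $P$
variables takes of order $\rho^{-2}\log P$ observations; see \citet{wwr} for necessity, and
\citet{zhang} for a selection method that can be applied node by node.

For stationary time series the usual target is the inverse spectral density \citep{dahlhaus}.
Penalised estimators have been studied by \citet{jung}, \citet{fiecas}, \citet{tugnait} and
\citet{deb}. Most recently, \citet{wsz} obtained bounds that are uniform in frequency and
polylogarithmic in $P$, assuming incoherence and bounded eigenvalues at all frequencies.

The wavelet model of \citet{nason} and \citet{park} offers a different target. The series is a
sum of unobserved components, one for each scale $j$, and component $j$ has its own precision
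matrix $\Th_j$. Sparse estimation of these matrices was proposed by \citet{gibberd}, and
\citet{jkn} prove consistency when the network is known. The closest work to ours is that of
\citet{shelley}. Their Theorems~1--3 give a Frobenius bound, an element-wise bound and exact
support recovery for a wavelet graphical lasso with growing $P$. To our knowledge these are the
best guarantees available for this target. The Fourier results do not transfer, since the
spectral density mixes the scales and its inverse need not be sparse when $\Th_j$ is.

In this article we improve all three theorems, using new estimators and fewer assumptions.
Table~\ref{tab} compares the results. We also show that the Frobenius rate and the recovery
threshold obtained here cannot be improved by any method. They are governed by the quantity
\begin{equation}\label{eq:b}
 b=b_j(\kappa)=\begin{cases}2\kappa^{1/(2N)},&j=1,\\ 2^j\kappa^2,&j\ge2,\end{cases}
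 \qquad \kappa=\min\{\Lambda,d\}.
\end{equation}
Here $d$ bounds the number of non-zero entries in a row of $\Th_j$, the wavelet has $N$ vanishing
moments, and $\Lambda\in[1,\infty]$ measures the largest eigenvalue at the other scales. The
effective sample size is $T/2^j$ for Frobenius loss, but only $T/b$ for edge recovery. Dependence
that leaks in from other scales can therefore cost a factor $d^2$, even when $\Th_j$ is well
conditioned. The finest scale pays much less.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\toprule
 & \citet{shelley}, fixed $j$ & This article, uniformly in $j$\\
\midrule
Squared Frobenius error & $P^4\log T/(\alpha T)$ & $2^j(P+E)\zeta/T$\\
Element-wise error & $P\sqrt{\log T/(\alpha T)}$ & $\sqrt{b\zeta/T}+db\zeta/T$\\
Length for exact recovery & $(\rho^{-2}+d^2)P^2\log T/\alpha$ & $b\rho^{-2}\zeta$\\
Incoherence & needed for the last two & not needed\\
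\bottomrule
\end{tabular}
\caption{Orders of the guarantees at failure probability $\alpha$, with $\zeta=\log(P/\alpha)$.
In the middle column $\alpha=P^{2-\nu}$ in the notation of that paper, and its matrix-norm and
incoherence factors are treated as constants. Theorem~\ref{thm:frob} sharpens the logarithm in
the first row for the expected loss.}\label{tab}
\end{table}

Three constructions give these results. The first is a pair of finite filters whose output
covariances differ by exactly the spectrum at one scale. The second is an edge selection
algorithm that works on separated blocks of a single dependent series. The third is a family of
processes in which a common factor at the other scales hides one edge. The standard
high-dimensional tools that we combine with them are credited where they appear.

Section~\ref{sec:back} sets out the model, and Section~\ref{sec:method} constructs the
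estimators. Section~\ref{sec:theory} states the upper and lower bounds, and
Section~\ref{sec:concl} lists what remains open. All proofs are in Appendix~\ref{app}.

\section{Background}\label{sec:back}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.
The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{1,\mathrm{off}}$
omits the diagonal. The symbol $\int$ means $(2\pi)^{-1}\int_{-\pi}^{\pi}\cdot\,d\omega$, and
$\hat a(\omega)=\sum_\tau a_\tau e^{-\mathrm{i}\omega\tau}$ for a filter $a$. Throughout, $P\ge2$,
$0<\alpha\le1/2$ and $\zeta=\log(P/\alpha)$. Positive constants $c$ and $C$ may change from line
to line. They depend only on $N$ and on the constant $D$ of Assumption~\ref{ass:bound}, and in
particular not on $j$. Tuning parameters contain a constant $C_1$, fixed sufficiently large in
terms of $N$ and $D$.

\subsection{Discrete Wavelets and their Autocorrelations}

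Fix a Daubechies wavelet with $N\ge1$ vanishing moments, so that $N=1$ is the Haar wavelet, and
put $L=2N-1$. We use the following standard facts \citep{daub,saito,nason}. The squared gain $m$
of the low-pass filter, normalised by $m(0)=1$, is an even trigonometric polynomial of exact
degree $L$ with
\begin{equation}\label{eq:m}
 m(\omega)+m(\omega+\pi)=1,\qquad \cos^{2N}(\omega/2)\le m(\omega)\le C\cos^{2N}(\omega/2).
\end{equation}
Set $\varphi_0=1$, $\varphi_l(\omega)=\prod_{i=0}^{l-1}m(2^i\omega)$ and
$g_l=\varphi_{l-1}-\varphi_l$. The discrete wavelet $\psi_l$ is supported on $(2^l-1)L+1$
consecutive integers, and $|\hat\psi_l|^2=2^lg_l$. Moreover $\int\varphi_l=\int g_l=2^{-l}$, so
$\sum_{l\ge1}g_l=1$ almost everywhere.

The autocorrelation $\Phi$ of the scaling function is continuous and even, and vanishes outside
$(-L,L)$. With $\Phi_l(x)=\Phi(x/2^l)$ and $k,\tau$ ranging over $\mathbb Z$,
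\begin{equation}\label{eq:Phi}
 \Phi(k)=\ind\{k=0\},\qquad \Phi(x)=\sum_k\Phi(k/2)\Phi(2x-k),\qquad
 2^l\varphi_l(\omega)=\sum_\tau\Phi_l(\tau)e^{-\mathrm{i}\omega\tau}.
\end{equation}
It follows that $\Phi(L/2)\ne0$, and that the autocorrelation of $\psi_l$ is
$\Psi_l=2\Phi_{l-1}-\Phi_l$.

\subsection{Multivariate Stationary Wavelet Processes}

As in \citet{shelley}, we observe $\bX_0,\dots,\bX_{T-1}$ from
\[
 \bX_t=\sum_{l\ge1}\sum_{k\in\mathbb Z}\mathbf V_l\,\psi_{l,k-t}\,\boldsymbol\varepsilon_{l,k},
\]
where the $\boldsymbol\varepsilon_{l,k}$ are independent $N_P(\mathbf 0,\bI)$ vectors. The wavelet
spectrum is $\bS_l=\mathbf V_l\mathbf V_l^\top$ and the precision matrix at scale $j$ is
$\Th_j=\bS_j^{-1}$. Standard white noise has $\bS_l=2^{-l}\bI$, so we normalise by
\[
 \bA_l=2^l\bS_l,\qquad \Om_j=\bA_j^{-1}=2^{-j}\Th_j .
\]
Error bounds for $\Th_j$ are those for $\Om_j$ multiplied by $2^j$. The autocovariance at lag
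$\tau$ is $\int \ff(\omega)e^{\mathrm{i}\omega\tau}$, where
\begin{equation}\label{eq:f}
 \ff(\omega)=\sum_{l\ge1}g_l(\omega)\bA_l .
\end{equation}
The network at scale $j$ has edge set $\cE_j=\{(p,q):p\ne q,\ (\Om_j)_{pq}\ne0\}$.

\paragraph{Relation to the conditional independence graph.}
The set $\cE_j$ is the object recovered in Theorem~3 of \citet{shelley}, and it is our target
too. Their Proposition~1 identifies $\bigcup_l\cE_l$ with the graph of \citet{dahlhaus}. We do not
use this identification, which can fail. Take $P=3$, $\bA_1=(2^{-|p-q|})_{p,q}$ and $\bA_l=\bI$
for $l\ge2$. Then $(\Th_l)_{13}=0$ for every $l$, whereas
$(\ff^{-1})_{13}\det\ff=f_{12}f_{23}-f_{13}f_{22}=g_1(g_1-1)/4\not\equiv0$. Thus $\cE_j$ should be
read as the conditional independence graph of the scale-$j$ component.

\section{Proposed Estimators}\label{sec:method}

Fix a scale $j\ge1$ and abbreviate $\bA=\bA_j$ and $\Om=\Om_j$. Two assumptions are in force
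throughout.

\begin{assumption}[Bounded spectra]\label{ass:bound}
There are $D\ge2$ and $\Lambda\in[1,\infty]$ such that $(\bA_l)_{pp}\le D$ and
$\|\bA_l\|\le D\Lambda$ for all $l\ge1$ and all $p$.
\end{assumption}

\begin{assumption}[Eigenvalues at the target scale]\label{ass:eig}
The eigenvalues of $\bA$ lie in $[1/D,D]$.
\end{assumption}

\paragraph{Interpretation of Assumptions~\ref{ass:bound} and~\ref{ass:eig}.}
For $\Lambda=\infty$, Assumption~\ref{ass:bound} is Assumption~1 of \citet{shelley}, read over all
scales. The other scales may then be singular, dense or driven by common factors. A finite
$\Lambda$ limits the strength of such factors. Assumption~\ref{ass:eig} is their Assumption~5 at
the single scale $j$. We need no auxiliary process and no summability of the covariances.

\subsection{Unbiased Estimation of One Scale}

The usual spectral estimator corrects the wavelet periodogram using all $\log_2T$ available
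scales. We replace it with two finite filters. For $\kappa\ge1$ define the envelope
\[
 F=1+\kappa m\quad\text{if }j=1,\qquad F=\kappa\quad\text{if }j\ge2 .
\]

\begin{proposition}[Filters isolating a scale]\label{prop:filter}
For every $j\ge1$ and $\kappa\ge1$ there are real filters $a^+$ and $a^-$, supported on
$\{0,\dots,R\}$ with $R\le Cb$, such that $W=|\hat a^+|^2-|\hat a^-|^2$ and
$H=|\hat a^+|^2+|\hat a^-|^2$ satisfy
\[
 \int Wg_l=\ind\{l=j\}\ \text{ for all }l\ge1,\qquad \sup HF\le Cb,\qquad \int(HF)^2\le Cb .
\]
\end{proposition}

The filters are constructed in Appendix~\ref{app:filter}. Given an integer $d\ge1$, take those
for $\kappa=\min\{\Lambda,d\}$ and put $\bY^\pm_t=\sum_\tau a^\pm_\tau\bX_{t-\tau}$. For an
interval of times $\cI$, let $\cI^\circ=\{t\in\cI:t-R\in\cI\}$ and
\begin{equation}\label{eq:Ahat}
 \hat\bA(\cI)=\frac1{|\cI^\circ|}\sum_{t\in\cI^\circ}
 \big\{\bY_t^+(\bY_t^+)^\top-\bY_t^-(\bY_t^-)^\top\big\}.
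\end{equation}
We write $\hat\bA$ when $\cI$ is the whole sample. Set
\[
 \epsilon=1/(8D^2),\qquad s=\lceil(1+\epsilon^{-2})d\rceil ,
\]
and call a vector \emph{sparse} if it has at most $2s$ non-zero entries.

\begin{proposition}[Concentration]\label{prop:conc}
Let Assumptions~\ref{ass:bound} and~\ref{ass:eig} hold, let $n=|\cI|/b\ge C$, and put
$\bZ=\hat\bA(\cI)-\bA$. Then $\EE\bZ=\mathbf 0$, and the following hold for $x\ge1$.
\begin{itemize}
\item[(a)] For fixed sparse vectors $u$ and $v$, with probability at least $1-e^{-x}$,
\[
 |u^\top\bZ v|\le C\|u\|\|v\|\big(\sqrt{x/n}+x/n\big).
\]
\item[(b)] Let $\cS$ be a fixed set of at most $d$ nodes, and let $k\ge0$ be an integer with
$d+k\log P+x\le n$. The conclusion of (a) also holds when $v$ is a measurable function of
$\{\bX_t:t<\min\cI-|\cI|\}$ that is always sparse and has at most $k$ non-zero entries outside
$\cS$.
\end{itemize}
\end{proposition}

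The proof is in Appendix~\ref{app:conc}. Part (b) allows a direction chosen from earlier data to
be treated as fixed, although the coarse scales make the blocks dependent.

\subsection{Precision Estimation}

For Frobenius loss we form $\hat\bA$ with $d=\kappa=1$, whatever the degrees of the network, and
solve the convex problem
\begin{equation}\label{eq:glasso}
 \hat\Om=\argmin_{\mathbf 0\prec\bB\preceq2D\bI}
 \big\{\tr(\hat\bA\bB)-\log\det\bB+\lambda\|\bB\|_{1,\mathrm{off}}\big\}.
\end{equation}
The eigenvalue constraint follows \citet{loh}. It ensures that a unique minimiser exists even if
$\hat\bA$ is indefinite.

For element-wise loss we form $\hat\bA$ with $d$ equal to the row sparsity of $\Om$. As in
\citet{cll}, let the $p$th column of $\hat\bB$ minimise $\|\theta\|_1$ subject to
$\|\hat\bA\theta-e_p\|_\infty\le\lambda$, where $e_p$ is the $p$th coordinate vector. The column
is set to zero if the constraint is infeasible. We then apply the bias correction of
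\citet{jankova},
\begin{equation}\label{eq:debias}
 \tilde\Om=\hat\bB+\hat\bB^\top-\hat\bB^\top\hat\bA\hat\bB .
\end{equation}

\subsection{Edge Set Estimation}

Our bound for $\tilde\Om$ has a second-order term that is too large to give the optimal recovery
threshold at high degrees. Algorithm~\ref{alg} avoids this term by solving $\bA\theta=e_p$
iteratively, with a new block of data for each increment. Given a signal level $\rho$, set
\begin{equation}\label{eq:sched}
\begin{gathered}
 \gamma=1-4\epsilon,\qquad \mu=\epsilon\rho/4,\qquad K=\min\{i\ge1:D\gamma^i\le\mu\},\\
 n_i=C_1(\gamma^i\rho^{-2}\zeta+d+i\zeta).
\end{gathered}
\end{equation}
Let $\mathcal T$ be the odd continuous function that vanishes on $[0,2\mu]$, equals the identity
on $[\rho/2,\infty)$, and is linear in between. It acts on vectors coordinate by coordinate. Let
$\mathcal H_s$ keep the $s$ coordinates of largest modulus and set the others to zero, with ties
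broken by index. It is the identity if $s\ge P$.

\begin{algorithm}[ht]
\caption{Edge set estimation at scale $j$}\label{alg}
\KwIn{$\bX_0,\dots,\bX_{T-1}$ and the parameters $D,\Lambda,d,\rho,\alpha$.}
\KwOut{The estimated edge set $\hat\cE_j$.}
Mark out successive intervals $\cI_1,\dots,\cI_K$, where $\cI_i$ has length $\lceil bn_i\rceil$
and is preceded by an unused gap of the same length.\;
\For{$p=1,\dots,P$}{
 Set $v_0=y_0=0$.\;
 \For{$i=1,\dots,K$}{
  $v_i=\mathcal H_s\mathcal T\big(v_{i-1}-(y_{i-1}-e_p)/D\big)$.\;
  $y_i=y_{i-1}+\hat\bA(\cI_i)(v_i-v_{i-1})$.\;
 }
 Include $(p,q)$ in $\hat\cE_j$ if $q\ne p$ and $|(v_K)_q|>\rho/2$.\;
}
\end{algorithm}

The map $\mathcal T$ is the firm threshold of \citet{gao}, and the update of $y_i$ is a recursive
gradient estimate in the manner of \citet{nguyen}. Variance reduction was combined with hard
thresholding by \citet{li}. Support recovery through convergence to an oracle solution is also a
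known strategy; see, for example, \citet{liu}. In our setting the oracle solution moves with each
block. The schedule \eqref{eq:sched} keeps its total movement in each coordinate below $\mu$
without a further logarithmic factor in $T$.

\section{Theoretical Properties}\label{sec:theory}

We begin with Frobenius loss. Let $E\le P(P-1)$ be a non-negative integer and put
\[
 x_E=\log\frac{eP^2}{P+E},\qquad
 r_{j,T}^2=\min\Big\{P,\ \frac{2^j(P+Ex_E)}{T}\Big\}.
\]

\begin{theorem}[Frobenius norm bound]\label{thm:frob}
Let Assumptions~\ref{ass:bound} and~\ref{ass:eig} hold, with $\Lambda=\infty$ allowed, and let
$|\cE_j|\le E$.
\begin{itemize}
\item[(a)] If $T\ge C2^j\log P$ and $\lambda=C_1\sqrt{2^jx_E/T}$, then
$\EE\|\hat\Om-\Om\|_F^2\le Cr_{j,T}^2$.
\item[(b)] If $T\ge C2^j\zeta$ and $\lambda=C_1\sqrt{2^j\zeta/T}$, then
$\|\hat\Om-\Om\|_F^2\le C2^j(P+E)\zeta/T$ with probability at least $1-\alpha$.
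\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:frob}. For a fixed scale and $E=O(P)$, consistency requires
only $P\log P=o(T)$. Theorem~1 of \citet{shelley} requires $P^{2+\nu}\log T=o(T)$ for some
$\nu>2$. The tuning in (b) does not involve $E$.

The remaining results use sparsity within rows.

\begin{assumption}[Row sparsity]\label{ass:deg}
Each row of $\Om$ has at most $d$ non-zero entries, where $2\le d\le P$.
\end{assumption}

\begin{theorem}[Element-wise bound]\label{thm:max}
Let Assumptions~\ref{ass:bound}--\ref{ass:deg} hold, let $T\ge Cdb\zeta$, and take
$\lambda=C_1\sqrt{b\zeta/T}$. With probability at least $1-\alpha$,
\[
 \|\tilde\Om-\Om\|_\infty\le C\Big(\sqrt{\frac{b\zeta}{T}}+\frac{db\zeta}{T}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:max}. The first term dominates once $T\ge d^2b\zeta$. This
covers the regime of Theorem~2 of \citet{shelley}, whose Assumption~7 forces
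$d^2P^\nu\log T=o(T)$.

\begin{assumption}[Signal strength]\label{ass:sig}
For all $(p,q)\in\cE_j$ we have $|\Om_{pq}|\ge\rho$, where $0<\rho\le1/D$ and $d\rho^2\le D^2$.
\end{assumption}

\paragraph{Interpretation of Assumption~\ref{ass:sig}.}
The diagonal entries of $\Om$ are at least $1/D\ge\rho$, and its rows have norm at most $D$. No
row can therefore have more than $D^2/\rho^2$ non-zero entries. The last inequality in the
assumption only asks that $d$ not be overstated.

\begin{theorem}[Graph support recovery]\label{thm:graph}
Let Assumptions~\ref{ass:bound}--\ref{ass:sig} hold and let $T\ge Cb\rho^{-2}\zeta$. Then the
intervals of Algorithm~\ref{alg} fit within the sample, and $\PP(\hat\cE_j=\cE_j)\ge1-\alpha$.
\end{theorem}

The proof is in Appendix~\ref{app:graph}. Since the constants do not depend on $j$, these
theorems also apply to scales that grow with $T$.

We now give the lower bounds. Each infimum below is over all estimators based on
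$\bX_0,\dots,\bX_{T-1}$.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let $D\ge2$, $\Lambda\in[1,\infty]$ and $j\ge1$.
\begin{itemize}
\item[(a)] If $T\ge2^j\log(eP)$, then
$\inf_{\check\Om}\sup\EE\|\check\Om-\Om\|_F^2\ge c\,r_{j,T}^2$. The supremum is over processes
satisfying Assumptions~\ref{ass:bound} and~\ref{ass:eig} with $|\cE_j|\le E$.
\item[(b)] If $P\ge32\kappa$, then over processes satisfying
Assumptions~\ref{ass:bound}--\ref{ass:deg},
\[
 \inf_{\check\Om}\sup\PP\Big(\|\check\Om-\Om\|_\infty\ge
 c\min\big\{1,\sqrt{b\log(P/\kappa)/T}\big\}\Big)\ge\tfrac12 .
\]
\item[(c)] If $P\ge32\kappa$, $\rho\le c/\sqrt\kappa$, $d\rho^2\le D^2$ and
$T\le cb\rho^{-2}\log(P/\kappa)$, then
$\inf_{\check\cE}\sup\PP(\check\cE\ne\cE_j)\ge1/2$ over processes satisfying
Assumptions~\ref{ass:bound}--\ref{ass:sig}.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) matches Theorem~\ref{thm:frob}(a). Combining
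part (c) with Theorem~\ref{thm:graph} gives the recovery threshold.

\begin{corollary}[Optimal series length]\label{cor}
Fix $\eta\in(0,1)$, and let $\kappa\le\min\{P/32,P^{1-\eta}\}$ and $d\rho^2\le c$. Let $T^*$ be
the least length at which some estimator recovers $\cE_j$ with probability at least $3/4$ for
every process satisfying Assumptions~\ref{ass:bound}--\ref{ass:sig}. Up to factors depending only
on $N$, $D$ and $\eta$,
\[
 T^*\asymp\frac{\log P}{\rho^2}\times
 \begin{cases}\min\{\Lambda,d\}^{1/(2N)},&j=1,\\[2pt] 2^j\min\{\Lambda,d\}^2,&j\ge2.\end{cases}
\]
\end{corollary}

\paragraph{Why the finest scale differs.}
In a sparse direction, the other scales can carry $\kappa$ times the variance of the target. For
$j\ge2$ the weight $g_j$ in \eqref{eq:f} stays away from one, so this variance is present at every
frequency and reduces the information by a factor $\kappa^2$. For $j=1$ the other scales have
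total weight $m$, which vanishes to order $2N$ at $\omega=\pi$. They have little effect on a band
of width $\kappa^{-1/(2N)}$, and the filter $a^+$ concentrates on that band.

\section{Conclusions and Further Work}\label{sec:concl}

We have found the minimax Frobenius risk for a wavelet precision matrix, and the series length
needed to recover its support, for every Daubechies wavelet and uniformly over scales. Dependence
at the other scales leaves the first unchanged. It multiplies the second by a power of
$\min\{\Lambda,d\}$ that is determined exactly.

Some questions remain. We have not shown that the second term of Theorem~\ref{thm:max} is
necessary, and the factors $\log P$ and $\log(P/\kappa)$ separate when $\kappa$ is nearly as large
as $P$. The estimators take bounds such as $D$ and $d$ as inputs, and their constants have been
neither optimised nor examined numerically. Finally, the theory assumes Gaussian innovations and
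a known wavelet, as does that of \citet{shelley}. Relaxing either assumption would be useful in
applications.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:filter}}\label{app:filter}

By the Fej\'er--Riesz theorem, a non-negative even trigonometric polynomial of degree at most $R$
is the squared gain of a real filter on $\{0,\dots,R\}$. It is therefore enough to construct the
two squared gains. For $j\ge2$ we use the following lemma, which exploits the interpolation
property of $\Phi$ \citep{dd,saito}.

\begin{lemma}\label{lem:step}
For each $i\ge0$ there is a real sequence $\beta_i$, supported on $|\tau|\le C2^i$, such that
$\|\beta_i\|_\infty\le C2^{-i}$ and
\[
 \sum_\tau\beta_i(\tau)\Phi_l(\tau)=\ind\{l\ge i\}\qquad\text{for all }l\ge0 .
\]
\end{lemma}

\begin{proof}
Let $\cV_i$ be the space of locally finite sums $h(x)=\sum_kh_k\Phi(x/2^i-k)$. By \eqref{eq:Phi},
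$h_k=h(2^ik)$ and $\cV_{i+1}\subseteq\cV_i$. Define $\mathcal L_0h=h(0)$ and, for $i\ge1$,
\[
 \mathcal L_ih=\frac1{\Phi(L/2)}\Big\{h(2^{i-1}L)-\sum_{k\ne0}\Phi(L/2-k)\,h(2^ik)\Big\}.
\]
If $h\in\cV_i$, its expansion at $x=2^{i-1}L$ shows that $\mathcal L_ih=h(0)$. Hence
$\mathcal L_i\Phi_l=1$ for $l\ge i$. For $i\ge1$, the functional $\mathcal L_i$ evaluates $h$ at no
more than $2L+1$ points. All of them are non-zero multiples of $2^{i-1}$ of modulus at most
$C2^i$. If $l<i$, then $\Phi_l$ vanishes at these points, so $\mathcal L_i\Phi_l=0$. It remains to
spread out the weights.

The restrictions of $\cV_0$ to $[-1,1]$ form a finite-dimensional space of continuous functions.
Its unit sphere in the supremum norm is compact, so on that sphere $\int_{-1}^1|h(x)|\,dx$ is
bounded below and Riemann sums converge uniformly. Consequently
\[
 |h(0)|\le C2^{-n}\sum_{|\tau|\le2^n}|h(\tau/2^n)|,\qquad h\in\cV_0,
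\]
for all large $n$. The term $\tau=0$ gives the same inequality for the finitely many remaining
$n\ge0$. By rescaling and $\ell_1$--$\ell_\infty$ duality, there are weights $\sigma_n(\tau)$,
$|\tau|\le2^n$, with $|\sigma_n(\tau)|\le C2^{-n}$ and $\sum_\tau\sigma_n(\tau)h(\tau)=h(0)$ for
all $h\in\cV_n$. Such weights can be computed by linear programming.

Let $i_0$ be the least integer with $2^{i_0-1}\ge L+1$. For $i<i_0$ let $\beta_i$ be the weights
of $\mathcal L_i$. For $i\ge i_0$ put $n=i-i_0$, and replace each evaluation $h(x_0)$ in
$\mathcal L_i$ by $\sum_\tau\sigma_n(\tau)h(x_0+\tau)$. This leaves the value at every $\Phi_l$
unchanged. Indeed, if $l\ge n$ then $\Phi_l(x_0+\cdot)\in\cV_n$, because $2^n$ divides $x_0$. If
$l<n$ then both expressions vanish, because $|x_0+\tau|\ge2^{i-1}-2^n\ge L2^n$. The resulting
weights $\beta_i$ have the stated support and size.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
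\emph{Scales $j\ge2$.} Put $w=\sum_{i=0}^{j-1}2^i(\beta_i-\beta_{i+1})$. Lemma~\ref{lem:step}
gives $\sum_\tau w(\tau)2^{-l}\Phi_l(\tau)=\ind\{l<j\}$ for all $l\ge0$. With
$W(\omega)=\sum_\tau w(\tau)\cos(\omega\tau)$, this says that $\int W\varphi_l=\ind\{l<j\}$. Hence
$\int Wg_l=\ind\{l=j\}$. The lemma also shows that $W$ has degree at most some integer
$n\le C2^j$, and that
\[
 \sup|W|\le\|w\|_1\le C\sum_{i<j}2^i\le C2^j,\qquad
 \Big(\int W^2\Big)^{1/2}\le\|w\|\le C\sum_{i<j}2^{i/2}\le C2^{j/2}.
\]
Let $\mathcal K_n\ge0$ be the Fej\'er kernel, with Fourier coefficients $(1-|\tau|/n)_+$. Then
$W=W*(2\mathcal K_{2n}-\mathcal K_n)$. The even trigonometric polynomial
$H=|W|*(2\mathcal K_{2n}+\mathcal K_n)$ therefore satisfies $H\ge|W|$. Its degree is less than
$2n$, and Young's inequality gives $\sup H\le C2^j$ and $\int H^2\le C2^j$. Take
$|\hat a^\pm|^2=(H\pm W)/2$. Since $F=\kappa$ and $b=2^j\kappa^2$, the claims follow.

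\emph{Scale $j=1$.} Let $r=r_0\lceil\kappa^{1/(2N)}\rceil$, with the integer $r_0$ chosen below,
and consider the Jackson-type kernel
\[
 \cJ(\omega)=r\Big\{\frac{\sin(r\omega/2)}{r\sin(\omega/2)}\Big\}^{2N+2}.
\]
It is a non-negative even trigonometric polynomial of degree at most $(N+1)r$. On $[-\pi,\pi]$ we
have $\cJ(\omega)\le Cr(1+r|\omega|)^{-2N-2}$ and $1-m(\omega)\le C|\omega|^{2N}$. Also
$\cJ(\omega)\ge cr$ for $|\omega|\le1/r$. Thus $\int\cJ\ge c$ and $\int\cJ(1-m)\le Cr^{-2N}$. Fix
$r_0$, depending only on $N$, so that $z_0=\int\cJ(2m-1)\ge c$. Define
\[
 |\hat a^+(\omega)|^2=\frac{\{1-m(\omega)\}\cJ(\omega-\pi)}{z_0},\qquad
 |\hat a^-(\omega)|^2=\frac{\{1-m(\omega)\}\cJ(\omega)}{z_0}.
\]
For $l\ge2$, the function $\{1-m(\omega)\}g_l(\omega)=m(\omega+\pi)m(\omega)g_{l-1}(2\omega)$ has
period $\pi$, while $\cJ(\omega-\pi)-\cJ(\omega)$ changes sign under a shift by $\pi$. Hence
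$\int Wg_l=0$. For $l=1$, the same shift gives $z_0\int Wg_1=\int\cJ\{m^2-(1-m)^2\}=z_0$.

Finally let $G=\cJ\{1+\kappa(1-m)\}$. Because $\kappa\le r^{2N}$, we have
$G(\omega)\le Cr(1+r|\omega|)^{-2}$ on $[-\pi,\pi]$. The product $(1-m)(1+\kappa m)$ is at most
both $1+\kappa m$ and $1+\kappa(1-m)$, so $z_0H(\omega)F(\omega)\le G(\omega-\pi)+G(\omega)$. It
follows that $\sup HF\le Cr$ and $\int(HF)^2\le Cr$. Since $r\le Cb$, the proof is complete.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conc}}\label{app:conc}

We use Lemma~1 of \citet{lm} in the following form. If $y\sim N(0,\Sg)$, then with probability at
least $1-2e^{-x}$,
\begin{equation}\label{eq:LM}
 \big|\|y\|^2-\tr\Sg\big|\le2\|\Sg\|_F\sqrt x+2\|\Sg\|x .
\end{equation}
We control $\Sg$ through a spectral density, as do \citet{basu}. Each event below is given
probability at least $1-e^{-x}/10$. Since $x\ge1$, this affects only the constants.

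\begin{proof}
As $n\ge C$ and $R\le Cb$, we may assume $|\cI^\circ|\ge|\cI|/2$. By \eqref{eq:f}, dominated
convergence and Proposition~\ref{prop:filter}, $\EE\hat\bA(\cI)=\int W\ff=\bA$.

(a) Let $u$ have at most $4s$ non-zero entries and $\|u\|\le2$. The norm of a positive
semidefinite matrix is at most its trace, so
\begin{equation}\label{eq:kap}
 u^\top\bA_lu\le4D\min\{\Lambda,4s\}\le C\kappa\qquad\text{for all }l .
\end{equation}
This gives $u^\top\ff u\le CF$. For $j=1$ we also use here that $\|\bA_1\|\le D$ and
$\sum_{l\ge2}g_l\le m$. Fix one of the two filters, and let
$y(u)=(u^\top\bY_t^\pm)_{t\in\cI^\circ}$. Its covariance matrix $\Sg$ is Toeplitz, with spectral
density at most $CHF$. Proposition~\ref{prop:filter} and Parseval's identity give
\begin{equation}\label{eq:Sig}
 \|\Sg\|\le Cb,\qquad \|\Sg\|_F^2\le C|\cI|b .
\end{equation}
For sparse unit vectors $u$ and $v$, write
$4\langle y(u),y(v)\rangle=\|y(u+v)\|^2-\|y(u-v)\|^2$. Apply \eqref{eq:LM} to both terms for both
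filters, and divide by $|\cI^\circ|\ge bn/2$. This proves (a).

(b) By homogeneity we may assume $\|u\|=1$ and $\|v\|\in\{0,1\}$. Let $l_0$ be the largest integer
with $L2^{l_0}\le|\cI|$. Since $|\cI|\ge Cb\ge C2^j$, we have $l_0\ge j$. Split $\bX=\bX'+\bX''$
into the contributions of the scales $l\le l_0$ and $l>l_0$, and define $y'$, $y''$ and $\hat\bA'$
accordingly.

Let $\mathcal F$ be generated by all of $\bX''$ and by $\{\bX'_t:t<\min\cI-|\cI|\}$. Then $v$ is
$\mathcal F$-measurable. The restriction of $\bX'$ to $\cI$ involves a disjoint set of
innovations, so it is independent of $\mathcal F$. The process $\bX'$ satisfies
Assumptions~\ref{ass:bound} and~\ref{ass:eig} with the same $\bA$. Conditionally on $\mathcal F$,
part (a) therefore gives
\begin{equation}\label{eq:near}
 |u^\top(\hat\bA'(\cI)-\bA)v|\le C\sqrt{x/n}.
\end{equation}

We next bound the coarse part. We have
$\sum_{l>l_0}g_l(\omega)\le m(\omega)\varphi_{l_0-1}(2\omega)$, and $\kappa m\le F$ for every $j$.
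For a fixed sparse unit vector $u_0$, \eqref{eq:kap} then yields
\[
 \EE\|y''(u_0)\|^2\le C|\cI|\sup(HF)\int\varphi_{l_0-1}\le C|\cI|b2^{-l_0}\le Cb .
\]
Both norms in \eqref{eq:LM} are at most the trace. Hence, for each $x'\ge1$, we have
$\|y''(u_0)\|^2\le Cbx'$ with probability at least $1-2e^{-x'}$. The vector $v$ has at most
$2^d(P+1)^k$ possible supports, and the unit sphere on each has a $1/2$-net with at most $5^{d+k}$
points. As $y''$ is linear, a union bound gives
\begin{equation}\label{eq:far}
 \|y''(u)\|^2\le Cbx,\qquad \|y''(v)\|^2\le Cb(d+k\log P+x)\le Cbn .
\end{equation}

The difference $u^\top\{\hat\bA(\cI)-\hat\bA'(\cI)\}v$ is a signed sum, over the two filters, of
\[
 |\cI^\circ|^{-1}\big\{\langle y'(u),y''(v)\rangle+\langle y''(u),y'(v)\rangle
 +\langle y''(u),y''(v)\rangle\big\}.
\]
Given $\mathcal F$, the first two inner products are centred Gaussian. By \eqref{eq:Sig} their
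variances are at most $Cb\|y''(v)\|^2$ and $Cb\|y''(u)\|^2$. We use Gaussian tail bounds for these
and the Cauchy--Schwarz inequality for the third. By \eqref{eq:far} and $x\le n$, all three are at
most $Cb\sqrt{nx}$ in modulus. The difference is thus at most $C\sqrt{x/n}$. Together with
\eqref{eq:near} this proves (b), since nine events have been used.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frob}}\label{app:frob}

The basic inequality follows \citet{rothman}. The smaller logarithm in (a) parallels the
regression result of \citet{bellec}.

\begin{proof}
Let $n=T/2^j$, $\bZ=\hat\bA-\bA$ and $\De=\hat\Om-\Om$. The matrix $\Om$ is feasible in
\eqref{eq:glasso}, and on the feasible set the Hessian of $-\log\det$ is at least $(2D)^{-2}$
times the identity. Comparing the objective at $\hat\Om$ and $\Om$ gives
\[
 \frac{\|\De\|_F^2}{8D^2}\le-\tr(\bZ\De)+\lambda\sum_{(p,q)\in\cE_j}|\De_{pq}|
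 -\lambda\sum_{p\ne q,\ (p,q)\notin\cE_j}|\De_{pq}| .
\]
Define $U_{pp}=|\bZ_{pp}|$ and $U_{pq}=(|\bZ_{pq}|-\lambda)_+$ for $p\ne q$. Then
$|\tr(\bZ\De)|\le\lambda\|\De\|_{1,\mathrm{off}}+\|U\|_F\|\De\|_F$, and so
\begin{equation}\label{eq:basic}
 \|\De\|_F\le8D^2\big(2\lambda\sqrt E+\|U\|_F\big).
\end{equation}
We apply Proposition~\ref{prop:conc}(a) to coordinate vectors with $d=\kappa=1$, so that $b=2^j$.

For (b), take $x=2\zeta$. A union bound gives $\|\bZ\|_\infty\le\lambda$ with probability at least
$1-\alpha$. On this event $\|U\|_F\le\lambda\sqrt P$, and \eqref{eq:basic} gives the claim.

For (a), note that $1\le x_E\le n$. Taking $x=x_E+y$ shows that, for $p\ne q$ and $y\ge0$,
\[
 \PP\big\{U_{pq}>C(\sqrt{y/n}+y/n)\big\}\le e^{-x_E-y}.
\]
Integration gives $\EE U_{pq}^2\le Ce^{-x_E}/n$, and likewise $\EE U_{pp}^2\le C/n$. Hence
$\EE\|U\|_F^2\le C(P+E)/n$, and \eqref{eq:basic} gives $\EE\|\De\|_F^2\le C(P+Ex_E)/n$. The
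constraint also ensures that $\|\De\|_F^2\le4D^2P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:max}}\label{app:max}

\begin{proof}
Let $n=T/b$ and $\bZ=\hat\bA-\bA$. The columns of $\Om$ are sparse and have norm at most $D$. By
Proposition~\ref{prop:conc}(a), with probability at least $1-\alpha$,
\begin{equation}\label{eq:ev}
 \|\Om\bZ\Om\|_\infty\le\lambda,\qquad \|\bZ\Om\|_\infty\le\lambda,\qquad
 |u^\top\bZ v|\le C\sqrt{d\zeta/n}\le\frac1{18D}
\end{equation}
for all unit vectors $u,v$ with at most $d$ non-zero entries. The last bound uses $1/4$-nets on
each support, which involve at most $(9P)^{2d}$ pairs of vectors.

Work on this event, and let $h$ be a column of $\De=\hat\bB-\Om$. The corresponding column of
$\Om$ is feasible, so $\|\hat\bA h\|_\infty\le2\lambda$. Minimality shows that at least half of
$\|h\|_1$ lies on the support of that column, so $\|h\|_1\le2\sqrt d\|h\|$. Split $h$ into pieces
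$h_1,h_2,\dots$ of at most $d$ coordinates, taken in decreasing order of modulus. Then
$\sum_i\|h_i\|\le\|h\|+\|h\|_1/\sqrt d\le3\|h\|$, and \eqref{eq:ev} gives
$|h^\top\bZ h|\le\|h\|^2/(2D)$. Therefore
\[
 \|h\|^2/(2D)\le h^\top\hat\bA h\le2\lambda\|h\|_1\le4\lambda\sqrt d\|h\| ,
\]
and so $\|h\|_1\le16Dd\lambda$. Expanding \eqref{eq:debias} gives
\[
 \tilde\Om-\Om=-\Om\bZ\Om-\De^\top\bZ\Om-\Om\bZ\De-\De^\top\hat\bA\De .
\]
Every entry of the right side is at most $\lambda+64Dd\lambda^2$ in modulus.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

We need a simple form of the standard expansion bound for hard thresholding; compare \citet{li}.

\begin{lemma}\label{lem:HT}
If $\theta$ has at most $d$ non-zero entries, then
$\|\mathcal H_sz-\theta\|\le(1+\epsilon)\|z-\theta\|$ for every $z$.
\end{lemma}

\begin{proof}
We may assume $s<P$. Let $\cS$ be the support of $\theta$, let $\mathcal U$ be the retained set,
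and put $t=\min_{q\in\mathcal U}|z_q|$. At least $s-d$ retained coordinates lie outside $\cS$, so
$(s-d)t^2\le\|z-\theta\|^2$. Now
$\mathcal H_sz-\theta=(z-\theta)_{\mathcal U\cup\cS}-z_{\cS\setminus\mathcal U}$, and
$\|z_{\cS\setminus\mathcal U}\|\le t\sqrt d\le\epsilon\|z-\theta\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
In this proof the constants $C$ do not depend on $C_1$.

\emph{Step 1: the intervals fit.} We have $K\le C\log(1/\rho)$, so $K^2\le C\rho^{-2}$. Also
\[
 d\log(\rho^{-2})=d\log d+d\log\frac1{d\rho^2}\le D^2\rho^{-2}\log P+\rho^{-2}.
\]
Hence $\sum_{i\le K}n_i\le CC_1\rho^{-2}\zeta$. The intervals and gaps use at most $4b\sum_in_i$
observations, which is at most $T$ when the constant in the theorem is large enough.

\emph{Step 2: a moving oracle solution.} Fix $p$. Let $\theta=\Om e_p$ and let $\cS$ be its
support. Then $\|\theta\|\le D$, $|\cS|\le d$, and $|\theta_q|\ge\rho$ on $\cS$. Put
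\[
 \bZ_i=\hat\bA(\cI_i)-\bA,\qquad \delta_i=v_i-v_{i-1},\qquad
 \xi_i=y_i-\bA v_i=\sum_{r=1}^i\bZ_r\delta_r .
\]
Let $\bM$ equal $(\bA_{\cS\cS})^{-1}$ on $\cS\times\cS$ and zero elsewhere, so that
$\|\bM\|\le D$. Define
\[
 \theta^{(i)}=\theta-\bM\xi_i,\qquad h_i=(\bI-\bA\bM)\xi_i .
\]
Then $\theta^{(i)}$ is supported on $\cS$, the vector $h_i$ vanishes on $\cS$, and
\begin{equation}\label{eq:grad}
 y_i-e_p=\bA(v_i-\theta^{(i)})+h_i .
\end{equation}
Each row of $\bM$ and of $\bI-\bA\bM$ is deterministic, has at most $d+1$ non-zero entries, and
has norm at most $1+D^2$.

\emph{Step 3: the good event.} Let
$k_i=\lfloor2(D\gamma^{i-2}/\mu)^2\rfloor\le C\gamma^{2i}\rho^{-2}$. Set $\bar\delta_i=\delta_i$
if $\delta_i$ has at most $k_i$ non-zero entries outside $\cS$, and $\bar\delta_i=0$ otherwise.
This vector is sparse and depends only on the data in $\cI_1,\dots,\cI_{i-1}$.

Apply Proposition~\ref{prop:conc}(b) with $v=\bar\delta_i$. First let $u$ range over the $2P$ rows
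just described, with $x=5i\zeta$. Then let $u$ range over a $1/2$-net of the unit sphere on $\cS$,
of size at most $5^d$, with $x=2d+5i\zeta$. For large $C_1$, both choices satisfy
$d+k_i\log P+x\le n_i$. Outside an event of probability at most $(2P+1)e^{-5i\zeta}$ we obtain
\begin{align}
 \max\big\{\|\bM\bZ_i\bar\delta_i\|_\infty,\ \|(\bI-\bA\bM)\bZ_i\bar\delta_i\|_\infty\big\}
 &\le C\|\bar\delta_i\|\sqrt{i\zeta/n_i},\label{eq:g1}\\
 \|\bM\bZ_i\bar\delta_i\|\le C\|\bar\delta_i\|\sqrt{(d+i\zeta)/n_i}
 &\le\epsilon\|\bar\delta_i\| ,\label{eq:g2}
\end{align}
where the last inequality holds for large $C_1$. Summed over $i$ and $p$, the failure
probabilities total at most $6P^2e^{-5\zeta}\le\alpha$. From now on we work on the event where all
these bounds hold.

\emph{Step 4: contraction.} We show by induction that, for $0\le i\le K$,
\begin{equation}\label{eq:ind}
\begin{gathered}
 \|v_i-\theta^{(i)}\|\le D\gamma^i,\qquad
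 \max\{\|\bM\xi_i\|_\infty,\|h_i\|_\infty\}\le\mu,\\
 |\operatorname{supp}(v_i)\setminus\cS|\le(D\gamma^{i-1}/\mu)^2 ,
\end{gathered}
\end{equation}
and that $\bar\delta_i=\delta_i$ and $\|\delta_i\|\le2D\gamma^{i-1}$ for $i\ge1$. The case $i=0$
is immediate. Suppose that the claims hold up to $i-1$, and put
\[
 z=v_{i-1}-(y_{i-1}-e_p)/D,\qquad z^*=\theta^{(i-1)}-h_{i-1}/D .
\]
By \eqref{eq:grad}, $z-z^*=(\bI-\bA/D)(v_{i-1}-\theta^{(i-1)})$. Assumption~\ref{ass:eig} then
gives $\|z-z^*\|\le(1-8\epsilon)D\gamma^{i-1}$.

The coordinates of $z^*$ have modulus at least $\rho-\mu\ge\rho/2$ on $\cS$, and at most $\mu$
elsewhere. Thus $\mathcal Tz^*=\theta^{(i-1)}$. The Lipschitz constant of $\mathcal T$ is
$1/(1-\epsilon)$, so Lemma~\ref{lem:HT} gives
\begin{equation}\label{eq:contr}
 \|v_i-\theta^{(i-1)}\|\le\frac{(1+\epsilon)(1-8\epsilon)}{1-\epsilon}D\gamma^{i-1}
 \le(1-6\epsilon)D\gamma^{i-1}.
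\end{equation}
In particular $\|\delta_i\|\le2D\gamma^{i-1}$.

A coordinate $q\notin\cS$ can be non-zero in $v_i$ only if $|z_q|>2\mu$, which forces
$|z_q-z_q^*|>\mu$. This proves the support bound in \eqref{eq:ind}. With the same bound at step
$i-1$, it shows that $\bar\delta_i=\delta_i$.

Next, \eqref{eq:g2} gives $\|\theta^{(i)}-\theta^{(i-1)}\|\le2\epsilon D\gamma^{i-1}$. Adding this
to \eqref{eq:contr} proves the first bound in \eqref{eq:ind}. Finally, \eqref{eq:g1} and
$n_r\ge C_1\gamma^r\rho^{-2}\zeta$ give
\[
 \max\{\|\bM\xi_i\|_\infty,\|h_i\|_\infty\}
 \le C\sum_{r=1}^i\gamma^r\sqrt{r\zeta/n_r}
 \le\frac{C\rho}{\sqrt{C_1}}\sum_{r\ge1}\sqrt r\,\gamma^{r/2}\le\mu
\]
for large $C_1$. This completes the induction.

At $i=K$ we conclude that $\|v_K-\theta\|_\infty\le D\gamma^K+\mu\le2\mu<\rho/2$. Thresholding at
$\rho/2$ therefore returns $\cS$, for every $p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

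All processes in this section have $\bA_l=\bA_*$ for every $l\ne j$. Their spectral density
$\ff=g_j\bA+(1-g_j)\bA_*$ is then a trigonometric polynomial of degree at most $L2^j$. Let
$T'=T+L2^j$ and $\mathbb G=\{2\pi t/T':0\le t<T'\}$. Since $g_j$ has degree less than $T'$,
\begin{equation}\label{eq:grid}
 \sum_{\omega\in\mathbb G}g_j(\omega)^2\le\sum_{\omega\in\mathbb G}g_j(\omega)=T'2^{-j}.
\end{equation}
We bound Kullback--Leibler divergences by the usual device of circulant embedding.

\begin{lemma}\label{lem:KL}
Let $\ff_0$ and $\ff_1$ be positive definite spectral densities of this form, and let $Q_0$ and
$Q_1$ be the laws of the corresponding samples. Then
\[
 \KL(Q_1\|Q_0)\le\sum_{\omega\in\mathbb G}
 \KL\big(N(0,\ff_1(\omega))\,\big\|\,N(0,\ff_0(\omega))\big).
\]
\end{lemma}

\begin{proof}
For each $\ff$, consider the centred Gaussian sequence of length $T'$ whose covariance at lag
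$\tau$ is $T'^{-1}\sum_{\omega\in\mathbb G}\ff(\omega)e^{\mathrm{i}\omega\tau}$. For $|\tau|<T$
this equals $\int\ff e^{\mathrm{i}\omega\tau}$, because the integrand has degree less than $T'$.
The first $T$ terms therefore have the law of the sample. The discrete Fourier transform puts both
covariance matrices in block-diagonal form, with blocks $\ff(\omega)$. The divergence between the
full sequences is thus the stated sum, and discarding terms cannot increase it.
\end{proof}

We use Fano's inequality in the following form \citep[see][Chapter~2]{tsybakov}. Suppose that
$B\ge16$ and that $\KL(Q_i\|Q_0)\le\frac14\log B$ for $i=1,\dots,B$ and some law $Q_0$. Then every
test among $Q_1,\dots,Q_B$ errs with probability at least $1/2$ under one of them.

\begin{proof}[Proof of parts (b) and (c)]
\emph{Step 1: two matrices that differ in one edge.} Let $k$ be the largest power of two not
exceeding $\max\{2,\kappa\}$, so that $\kappa/2\le k\le\min\{d,2\kappa\}$. Take the symmetric
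Sylvester--Hadamard matrix of order $k$, whose first row and column consist of ones. Overwrite its
second row and column with ones, and then set the entries $(1,2)$ and $(2,1)$ to zero. Call the
result $\mathbf H$. The first change has Frobenius norm at most $2\sqrt k$ and the second has
operator norm one, so $\|\mathbf H\|\le4\sqrt k$.

Let $u=k^{-1/2}(1,\dots,1)^\top$. For $0<\rho\le2^{-11}$ define
\[
 \Om^0=\bI+\frac{\mathbf H}{16\sqrt k},\qquad z=\Om^0u,\qquad \Om^1=\Om^0-256\rho\,zz^\top .
\]
The eigenvalues of $\Om^0$ lie in $[3/4,5/4]$. Hence $\|z\|^2\le2$ and
$\|\Om^1-\Om^0\|\le512\rho$, and the eigenvalues of $\Om^1$ lie in $[1/2,5/4]$. Since
$z_1=z_2=k^{-1/2}+(k-1)/(16k)\ge1/16$,
\begin{equation}\label{eq:edge}
 \Om^0_{12}=0,\qquad |\Om^1_{12}|\ge\rho .
\end{equation}
Write $\bA^0$ and $\bA^1$ for the inverses, and put $\sigma=u^\top\Om^0u\in[3/4,5/4]$. The
Sherman--Morrison formula gives
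\[
 \bA^1=\bA^0+\vartheta uu^\top,\qquad 0<\vartheta=\frac{256\rho}{1-256\rho\sigma}\le512\rho .
\]

\emph{Step 2: hiding the difference.} Under both alternatives take
$\bA_*=\bA^0+(k/4)uu^\top$. Its diagonal entries are at most $4/3+1/4<2$, and its norm is at most
$4/3+\kappa/2\le2\Lambda$. Assumptions~\ref{ass:bound}--\ref{ass:deg} therefore hold. The two
spectral densities are
\[
 \ff_0=\bA^0+\tfrac k4(1-g_j)uu^\top,\qquad \ff_1=\ff_0+\vartheta g_juu^\top .
\]
All eigenvalues of $\ff_0^{-1}\ff_1$ equal one, except for a single eigenvalue $1+\chi$, where
\[
 0\le\chi=\vartheta g_j\,u^\top\ff_0^{-1}u
 =\frac{\vartheta\sigma g_j}{1+k\sigma(1-g_j)/4}\le\frac{C\rho g_j}{1+\kappa(1-g_j)} .
\]
The summand in Lemma~\ref{lem:KL} is $\{\chi-\log(1+\chi)\}/2\le\chi^2/4$.

Suppose that $j\ge2$. Then $g_j(\omega)\le m(x)\{1-m(2x)\}$ with $x=2^{j-2}\omega$. By
\eqref{eq:m}, $m(x)=1$ only when $x\in2\pi\mathbb Z$, and there $m(2x)=1$. The continuous periodic
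function on the right thus has maximum less than one, so $1-g_j\ge c$ uniformly in $j$. By
\eqref{eq:grid}, $\sum_{\mathbb G}\chi^2\le C\rho^2\kappa^{-2}T'2^{-j}$.

Suppose that $j=1$. Then $1-g_1=m\ge c|\omega-\pi|^{2N}$ on $[0,2\pi]$. Comparison with an integral
gives
\[
 \sum_{\mathbb G}\chi^2\le C\rho^2\sum_{\omega\in\mathbb G}(1+\kappa|\omega-\pi|^{2N})^{-2}
 \le C\rho^2\big(1+T'\kappa^{-1/(2N)}\big).
\]
Since $T'\le T+Lb$, in both cases the divergence is at most $C\rho^2(1+T/b)$.

\emph{Step 3: many locations.} Form $B=\lfloor P/k\rfloor$ independent blocks of $k$ channels, and
let any remaining channels be independent standard white noise. Since $P\ge32\kappa$, we have
$B\ge16$ and $B\ge P/(4\kappa)\ge\sqrt{P/\kappa}$. Under $Q_0$ every block uses $\Om^0$. Under
$Q_i$, block $i$ uses $\Om^1$ instead. Fano's inequality applies whenever
\begin{equation}\label{eq:fano}
 \rho^2(1+T/b)\le c\log(P/\kappa).
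\end{equation}

For (b), take $\rho=c\min\{1,\sqrt{b\log(P/\kappa)/T}\}$ with $c$ small enough for
\eqref{eq:fano}. By \eqref{eq:edge}, the precision matrices of $Q_1,\dots,Q_B$ are at least $\rho$
apart in $\|\cdot\|_\infty$. An estimate with error less than $\rho/2$ would identify $i$, which
proves (b).

For (c), the hypotheses imply \eqref{eq:fano}. Apart from $(1,2)$ and $(2,1)$, every entry of
$\Om^0$ has modulus at least $1/(16\sqrt k)\ge513\rho$. The same entries of $\Om^1$ therefore have
modulus at least $\rho$. By \eqref{eq:edge}, the laws $Q_1,\dots,Q_B$ satisfy
Assumption~\ref{ass:sig} and have distinct edge sets. This proves (c).
\end{proof}

\begin{proof}[Proof of part (a)]
Put $n=T/2^j\ge\log(eP)$. Take $\bA_*=\bI$ and consider precision matrices with
$\|\Om-\bI\|\le1/2$. These satisfy Assumptions~\ref{ass:bound} and~\ref{ass:eig} for every
$\Lambda$, and the eigenvalues of $\ff$ lie in $[2/3,2]$. By Lemma~\ref{lem:KL} and
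\eqref{eq:grid}, the divergence between any two such models is at most $Cn\|\Om-\Om'\|_F^2$.

\emph{The diagonal.} Let $\Om$ be diagonal with entries in $\{1,1+c/\sqrt n\}$. For small $c$,
changing one entry gives divergence at most $1/2$. Assouad's lemma
\citep[Section~2.7.2]{tsybakov} bounds the minimax risk below by $cP/n$. If $P<256$ or $E<8$, then
$Ex_E\le CP$ and the proof is complete. Assume from now on that $P\ge256$ and $E\ge8$.

\emph{A packing of graphs.} Set
\[
 P'=\lfloor P/2\rfloor,\quad E'=\min\{\lfloor E/2\rfloor,\lfloor P'^2/256\rfloor\},\quad
 r=\lceil2E'/P'\rceil,\quad q=\lfloor P'/r\rfloor .
\]
Then $E'\ge\max\{4,cE\}$ and $r\le P'/64$, so $q\ge\max\{64,P'/(2r)\}$. It follows that
$r^2q\ge E'$ and $\log q\ge cx_E$.

Fill an $r\times r$ array with independent uniform $q\times q$ permutation matrices. Each of the
$r^2q$ pairs (block, row) holds a single one. Keep the ones in a fixed set of $E'$ such pairs. The
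result is the biadjacency matrix of a bipartite graph on at most $P$ nodes, with $E'$ edges and
degrees at most $r$.

A uniform permutation takes $a$ prescribed values with probability at most
$(q-a)!/q!\le(e/q)^a$. The random graph therefore shares at least $E'/2$ edges with any given
outcome with probability at most $2^{E'}(e/q)^{E'/2}\le q^{-E'/6}$. A maximal family of outcomes,
any two of which share fewer than $E'/2$ edges, thus has size $B\ge q^{E'/6}\ge16$.

\emph{From graphs to precision matrices.} By \citet{mss}, the edges of any graph can be signed so
that the largest eigenvalue of the signed adjacency matrix is at most the spectral radius of the
universal cover. For degrees at most $r$ this radius is at most $2\sqrt r$. Signed bipartite
graphs have symmetric spectra, so each graph in the family has a signed adjacency matrix $\bM_i$
with $\|\bM_i\|\le2\sqrt r$.

Put $\Om^{(i)}=\bI+\delta\bM_i$, where $\delta^2=c\min\{(\log q)/n,\,1/r\}$. For small $c$ we have
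$\|\Om^{(i)}-\bI\|\le1/2$, and the divergence from white noise is at most
$Cn\delta^2E'\le\frac14\log B$. Each matrix has $2E'\le E$ non-zero off-diagonal entries, and
distinct matrices are at squared Frobenius distance at least $\delta^2E'$. By Fano's inequality
the minimax risk is at least $c\delta^2E'$.

Finally, $E'/r\ge\min\{P',E'\}/3$ and $\log q\le n$, so $\delta^2E'\ge c\min\{P,Ex_E/n\}$.
Together with the bound $cP/n$, this gives $c\,r_{j,T}^2$.
\end{proof}

\end{document}
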